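# Subordination without Linearization in Free Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehner and Szpojankowski proved that, for free $X$ and $Y$, the conditional expectation onto $X$ of the resolvent of $X+f(X)Yf^*(X)$ is again a resolvent. We prove a subordination theorem for every bounded self-adjoint element of finite degree in a tracial free product of two von Neumann algebras with separable preduals. The subordination function becomes an operator, which is the unique and globally attracting solution of a fixed point equation. The theorem covers all self-adjoint polynomials, and also elements which have no linearization, even with bounded operator coefficients. For elements of degree one given by a kernel, the equation is explicit and square integrability suffices. Finally, for bounded centered $Y$ with nonzero third and fourth free cumulants, we determine all bounded kernels for which one scalar function is enough. It turns out that the original formula also holds for certain pairs which are not free.

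## 1. Introduction

Free independence determines the joint distribution of two random variables from their marginals. In computations one works with the Cauchy transform $G_X(z)=\varphi((z-X)^{-1})$ on the upper half-plane $\mathbb C^+$. For a sum of free self-adjoint variables there are two classical tools. The $R$-transform is additive, but it is only defined locally. Subordination, discovered by Voiculescu [V1] and expressed through conditional expectations by Biane [Bi], is global:
$$\mathbb E[(z-X-Y)^{-1}\mid X]=(\omega(z)-X)^{-1},\qquad z\in\mathbb C^+ .$$

Lehner and Szpojankowski [LS1, Theorem 4.1] extended this identity. For bounded self-adjoint free $X,Y$ and a bounded Borel function $f$ they found an analytic function $\delta$ such that
$$\mathbb E[(z-X-f(X)Yf^*(X))^{-1}\mid X]=(z-X-\delta(z)f(X)f^*(X))^{-1}.\tag{1.1}$$
Up to a growth condition, $\delta$ is characterized by
$$\delta=\tilde\eta_Y\big(\tilde\eta_{f(X)(z-X)^{-1}f^*(X)}(\delta)\big),\tag{1.2}$$
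where $\tilde\eta$ is the shifted Boolean cumulant generating function. Later extensions to polynomials rely on linearization and are discussed below. This paper makes three contributions.

1. We extend (1.1) and (1.2) to all bounded self-adjoint elements of finite degree, with uniqueness at each single point $z$ and a geometrically convergent iteration.
2. We make the equation explicit when $f(s)\overline{f(t)}$ is replaced by any square integrable Hermitian kernel.
3. Under a condition on two cumulants of $Y$, we classify the bounded kernels for which the scalar formula (1.1) persists.

Let $(\mathcal A,\varphi)$ be a tracial $W^*$-probability space generated by free von Neumann subalgebras $\mathcal B,\mathcal C$ with separable preduals. It acts on $H=L^2(\mathcal A,\varphi)$ from the left, and we put $\rho(a)\xi=\xi a$. The compression of an operator $T$ to a subspace $E$ is written $T_E$.

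Let $H_{\le m}$ be the closed span of the products $\beta_0\gamma_1\beta_1\cdots\gamma_m\beta_m$ with $\beta_j\in\mathcal B$, $\gamma_j\in\mathcal C$. Its elements are said to have *degree at most $m$*. Fix orthonormal bases $1=b_0,b_1,\dots$ of $L^2(\mathcal B)$ and $1=c_0,c_1,\dots$ of $L^2(\mathcal C)$ consisting of bounded elements, and set
$$\Phi(A)=\sum_{j\ge0}\rho(b_j)A\rho(b_j)^*,\qquad \mathcal L(A)=\sum_{j,i\ge1}\rho(b_jc_i)A\rho(b_jc_i)^* .$$
Let $\mathfrak m$ be the linear span of those positive $A\in B(H)$ for which $\Phi(\mathcal L^nA)$ is bounded for every $n\ge0$.

**Theorem 1.1.** *Let $P\in\mathcal A$ be self-adjoint of degree at most $2d+1$. Put $V=H_{\le d}$ and $U_1=\overline{V\mathcal C}$. For every $z\in\mathbb C^+$ there is exactly one operator $\Delta=\Delta(z)\in\mathfrak m$ on $V$ with $\operatorname{Im}\Delta\le0$ and*
$$(z-P_V-\Delta)^{-1}=\big[(z-P_{U_1}-\mathcal L(\Delta))^{-1}\big]_V .\tag{1.3}$$
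*It can be found by iteration from any starting point in this class, and*
$$\big[(z-P)^{-1}\big]_V=\big(z-P_V-\Phi(\Delta(z))\big)^{-1}.\tag{1.4}$$
*In particular $\mathbb E[(z-P)^{-1}\mid\mathcal B]$ is the compression of the right-hand side to $L^2(\mathcal B)$.*

Thus the compression of the resolvent to $V$ is a resolvent again, and it is determined by an equation involving only words of degree at most $d+1$.

For $d=0$ the compression is the conditional expectation itself. Let $X$ have law $\mu$, and let $Y$ be free from $X$, centered and of finite variance. The rule $(f_0\otimes f_1)\circ Y=f_0(X)Yf_1(X)$ extends by continuity to all kernels $k\in L^2(\mu^2)$. In a matrix model with diagonal $X$, this is the entrywise product of $Y$ with $(k(x_i,x_j))$.

Write $K$ for the integral operator on $L^2(\mu)$ with kernel $k$. For $A$ of trace class, define $\operatorname{diag}A\in L^1(\mu)$ by $\int b\operatorname{diag}A\,d\mu=\operatorname{Tr}(bA)$. Let $\sigma$ be the finite measure with $1/G_Y(\zeta)=\zeta-\int(\zeta-t)^{-1}d\sigma(t)$.

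**Theorem 1.2.** *Let $X,Y$ be free and self-adjoint, possibly unbounded, with $Y$ centered and of finite variance. Let $g\in L^2(\mu)$ be real and $k\in L^2(\mu^2)$ Hermitian. For $z\in\mathbb C^+$ the map*
$$\Psi_z(A)=\int_{\mathbb R}K\,(z-g-\operatorname{diag}A+A-tK)^{-1}K\,d\sigma(t)\tag{1.5}$$
*has a unique fixed point $\Delta(z)$ among the trace class operators with $\operatorname{Im}A\le0$. Every orbit converges to it in trace norm, $\Delta$ is analytic, and*
$$\mathbb E[(z-g(X)-k\circ Y)^{-1}\mid X]=\big(z-g(X)-(\operatorname{diag}\Delta(z))(X)\big)^{-1}.\tag{1.6}$$

Formulas (1.1) and (1.2) are the case of a kernel of rank one. To see how far their scalar form extends, let $Y$ and $k$ be bounded. We say that $k$ has *scalar subordination* if there is a bounded function $h\ge0$ such that, for every bounded real $g$, the right-hand side of (1.6) has the form $(z-g(X)-\delta(z)h(X))^{-1}$ with scalar $\delta(z)$. We write $\kappa_n$ for the free cumulants.

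**Theorem 1.3.** *Let $Y$ be bounded, centered, self-adjoint and free from $X$.*

*(i) Let $f$ be bounded, let $0<\theta<\pi$, and let $v$ be a real Borel function which maps $|f|^2\mu$ to a measure without atoms. Then*
$$k(s,t)=f(s)\overline{f(t)}\,e^{\mathrm i\theta\operatorname{sgn}(v(s)-v(t))}\tag{1.7}$$
*has scalar subordination with $h=|f|^2$. The function $\delta$ is that of $g(X)+f(X)Y'f^*(X)$, where $Y'$ is bounded, centered and free from $X$, and*
$$\kappa_n(Y')=\kappa_n(Y)\sum_{j\in\mathbb Z}\Big(\frac{\sin\theta}{\theta+\pi j}\Big)^n,\qquad n\ge2 .$$

*(ii) If $\kappa_3(Y)\kappa_4(Y)\neq0$, then every bounded Hermitian kernel with scalar subordination is almost everywhere of the form $\pm f(s)\overline{f(t)}$ or of the form (1.7).*

The most general results on this problem known to us use linearization. Belinschi, Mai and Speicher [BMS] combined it with operator-valued subordination [V2] to treat all self-adjoint polynomials, and [HMS] covers rational functions. Lehner and Szpojankowski [LS2, Theorem 1.3] computed conditional expectations of resolvents of arbitrary polynomials near infinity; see [CLS] for $c$-free variables.

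Theorem 1.1 contains the self-adjoint polynomials, for which $\Delta(z)$ can be taken to be a finite matrix (Remark 4.5). It also applies to sums of multiple operator integrals with bounded kernels (Lemma 2.1). In general these have no linearization, even over $B(\ell^2)$ (Proposition 2.2). Outside the setting of Theorem 1.2 we need $P$ to be bounded, and we claim nothing for infinite degree.

The proof cuts the free product Hilbert space into branches. This idea comes from random walks on trees [W, La] and from Lenczewski's operator model of subordination [Le]. For semicircular $Y$, (1.6) reduces to the band matrix equation of [Sh]. For general $Y$ its power series expansion is an operator-valued $R$-transform relation [Sp], of the kind studied for structured random matrices by Bernard and Hruza [BH]. The kernels (1.7) are measurable Hermitian counterparts of the finite matrices with symmetrized cycle sums classified by Huang and Oeding [HO].

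Section 2 collects notation and describes the scope of the main theorem. Section 3 contains the key lemma and Section 4 the proof of Theorem 1.1. Theorem 1.2 is proved in Section 5. Theorem 1.3 is proved in Section 6, which ends with examples.

## 2. Preliminaries

### 2.1. Free independence

A *reduced word* is a product of centered letters taken alternately from $\mathcal B$ and $\mathcal C$; the empty word is $1$. By freeness, $H$ is the orthogonal sum of the corresponding alternating tensor products. The degree of a reduced word is its number of letters from $\mathcal C$, and the words of degree at most $n$ span $H_{\le n}$. If $P\in\mathcal A$ has degree at most $m$, then $PH_{\le n}\subseteq H_{\le n+m}$.

Let $H_{\mathcal C}$ be the closed span of the reduced words ending with a letter from $\mathcal C$. Then
$$H=L^2(\mathcal B)\oplus\bigoplus_{j\ge0}H_{\mathcal C}b_j .$$
The compression of $a\in\mathcal A$ to $L^2(\mathcal B)$ is multiplication by $\mathbb E[a\mid\mathcal B]$. Operators on subspaces are extended by zero, and $|\xi\rangle\langle\eta|$ is the operator $\zeta\mapsto\langle\zeta,\eta\rangle\xi$.

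### 2.2. Schur complements

Let $M$ be a bounded operator on $E\oplus E'$ with $\operatorname{Im}M\le0$, and let $z\in\mathbb C^+$. Then $\|(z-M)^{-1}\|\le1/\operatorname{Im}z$ and
$$[(z-M)^{-1}]_E=(z-\tilde M)^{-1},\qquad \tilde M=M_E+M_{12}(z-M_{E'})^{-1}M_{21}.\tag{2.1}$$
Moreover $\operatorname{Im}\tilde M\le0$. Indeed, for $u\in E$ and $\xi=u+(z-M_{E'})^{-1}M_{21}u$ we have $\langle(z-\tilde M)u,u\rangle=\langle(z-M)\xi,\xi\rangle$ and $\|\xi\|\ge\|u\|$.

### 2.3. Generating functions

For centered $Y$ of finite variance, the measure $\sigma$ exists and has mass $\varphi(Y^2)$ [M]. If $Y\in\mathcal C$ is bounded, (2.1) shows that $\sigma$ is the spectral measure, in the vector $Y$, of the compression of $Y$ to $L^2(\mathcal C)\ominus\mathbb C$. In this case, with $R_Y(s)=\sum_n\kappa_n(Y)s^{n-1}$, we have near $0$
$$\tilde\eta_Y(s)=\frac1s-\frac1{G_Y(1/s)}=\int\frac{s\,d\sigma(t)}{1-ts},\qquad R_Y\Big(\frac{s}{1-s\tilde\eta_Y(s)}\Big)=\tilde\eta_Y(s).\tag{2.2}$$

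### 2.4. Kernels

Let $\mathcal B=L^\infty(\mu)$ be generated by $X$, and let $Y\in L^2(\mathcal C)$ be self-adjoint and centered. Consider kernels $k\in L^2(\mu^{n+1})$ whose integral in each of the inner variables $s_1,\dots,s_{n-1}$ vanishes. The rule
$$(f_0\otimes\dots\otimes f_n)\circ Y=f_0(X)Yf_1(X)\cdots Yf_n(X)$$
satisfies $\|k\circ Y\|_2=\|Y\|_2^n\|k\|_2$. It therefore defines $k\circ Y\in H_{\le n}$ for all such $k$.

The next lemma is a simple instance of the Khintchine inequality of Ricard and Xu [RX]. We include the proof.

**Lemma 2.1.** *If $Y$ and $k$ are bounded, then $\|k\circ Y\|\le(n+1)\|Y\|^n\|k\|_\infty$.*

*Proof.* Averaging over finite partitions reduces the claim to step kernels. Let $\ell$ be the projection onto the words beginning with a letter from $\mathcal C$, and put $D=(1-\ell)Y$. Since $Y=\ell Y+D$,
$$f_0Yf_1\cdots Yf_n=f_0Df_1\cdots Df_n+\sum_{i=1}^n(f_0Y\cdots Yf_{i-1}\ell)\,Yf_i\,(Df_{i+1}\cdots Df_n).$$

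In the $i$-th term, expand $k$ in all variables except $s_i$, using an orthonormal basis of step functions which contains $1$. In the inner variables only centered basis elements occur. The term becomes $\sum_{J,J'}S_J\,Yk_{JJ'}(X)\,(S'_{J'})^*$, where $S_J$ and $S'_{J'}$ act by concatenating orthogonal words on the left. So the rows $(S_J)$ and $(S'_{J'})$ have norms at most $\|Y\|^{i-1}$ and $\|Y\|^{n-i}$. For every $s$, the matrix $(k_{JJ'}(s))$ has Hilbert–Schmidt norm at most $\|k\|_\infty$. Hence the term has norm at most $\|Y\|^n\|k\|_\infty$. The first term is treated in the same way. ∎

### 2.5. Linearizations

A *linearization* of $a\in\mathcal A$ is an invertible operator $L=L_1+L_2$, with $L_1\in B(\ell^2)\bar\otimes\mathcal B$ and $L_2\in B(\ell^2)\bar\otimes\mathcal C$, such that $a$ is a matrix entry of $L^{-1}$. This includes the usual finite linearizations. The commutator argument below is in the spirit of Linnell [Li].

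**Proposition 2.2.** *Let $Y\ne0$, $g$ and the Hermitian kernel $k(s,t)$ be bounded, with $g$ real, and let $P=g(X)+k\circ Y$. If $(z-P)^{-1}$ has a linearization for some $z\in\mathbb C^+$, then $K$ is of trace class.*

*Proof.* Let $e$ be the projection onto $H_{\mathcal C}$ and $e_0=|1\rangle\langle1|$. Then $e$ commutes with $\mathcal B$, and $e+e_0$ commutes with $\mathcal C$. Therefore $[e,L^{-1}]=L^{-1}[e_0,L_2]L^{-1}$.

For $S,T\in B(\ell^2)\bar\otimes\mathcal A$, an entry of $Se_0T$ has the form $\sum_j|S_{ij}\rangle\langle T_{jl}^*|$. Its trace norm is at most $\sum_j\|S_{ij}\|_2\|T_{jl}\|_2\le\|S\|\|T\|$. Thus $[e,(z-P)^{-1}]$ is of trace class, and so is $[e,P]$. Finally, $[e,P]\xi=(K\xi)(X)Y$ for $\xi\in L^2(\mu)$. ∎

## 3. Schur complements and subordination operators

In this section and the next, $P\in\mathcal A$ is self-adjoint, nonzero, and of degree at most $m=2d+1$. (For $P=0$ the arguments apply with any positive number in place of $\|P\|$.)

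### 3.1. Cutting the free product

**Definition 3.1.** A *cut* for $P$ is a closed subspace $Q\subseteq H_{\mathcal C}$ such that

- (a) $Q$ contains all reduced words in $H_{\mathcal C}$ of degree greater than $d$;
- (b) $Qb_jc_i\subseteq Q$ for $j,i\ge1$;
- (c) $PQ\perp Qb_j$ for $j\ge1$.

**Lemma 3.2.** *The closed span of the words in (a) is a cut, called the standard cut.*

*Proof.* Only (c) needs an argument. If $\xi,\eta$ are such words and $j\ge1$, then $\eta b_j\xi^*$ is a reduced word of degree at least $2d+2$. By traciality, $\langle P\xi,\eta b_j\rangle=\langle P,\eta b_j\xi^*\rangle=0$. ∎

Fix a cut $Q$. Let $\mathcal W_n$ be the set of words $b_{j_1}c_{i_1}\cdots b_{j_n}c_{i_n}$ with all indices at least $1$, and let $\mathcal W_0=\{1\}$. Then
$$\mathcal L^n(A)=\sum_{w\in\mathcal W_n}\rho(w)A\rho(w)^*.$$
For fixed $n$, the maps $\rho(wb_j)$, with $w\in\mathcal W_n$ and $j\ge0$, are isometric on $Q$ and have mutually orthogonal images there. Put
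$$V=H\ominus\bigoplus_{j\ge0}Qb_j,\qquad U=V\oplus Q,\qquad U_n=U\ominus\bigoplus_{w\in\mathcal W_n}Qw,\qquad F=U_1\ominus V.$$
Let $p,q$ be the projections onto $V,Q$. Note that $U_0=V$. For the standard cut, $V$ and $U_1$ are the spaces of Theorem 1.1.

**Lemma 3.3.**

*(i) $V$ is invariant under $\rho(\mathcal B)$, $L^2(\mathcal B)\subseteq V\subseteq H_{\le d}$, and $PQ\subseteq U$.*

*(ii) $U_{n+1}=U_n\oplus\bigoplus_{w\in\mathcal W_n}Fw$, and $Vw\subseteq U_n$ for $w\in\mathcal W_n$.*

*(iii) $U\cap H_{\le n}\subseteq U_n$. For $l\ge d$, the projection onto $U$ preserves $H_{\le l}$.*

*(iv) $Vw\perp H_{\le l}$ if $w\in\mathcal W_n$ and $l<n-d$.*

*Proof.* (i) We have $V^\perp=Q\otimes L^2(\mathcal B)$ and $U^\perp=\bigoplus_{j\ge1}Qb_j$. Now use (a) and (c).

(ii) The first claim follows by multiplying $Q=F\oplus\bigoplus_{w'\in\mathcal W_1}Qw'$ by $w$ on the right. The space $U_1^\perp=\bigoplus_{j\ge1}Qb_j\otimes L^2(\mathcal C)$ is invariant under $\rho(\mathcal C)$, hence so is $U_1$. With (i) this gives $Vw'\subseteq U_1$ for $w'\in\mathcal W_1$. The first claim then shows $U_nw'\subseteq U_{n+1}$, and induction completes the proof.

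(iii) For $w\in\mathcal W_n$ we have $Qw\perp H_{\le n}$. By (a), $Q$ is the sum of a subspace of $H_{\le d}$ and of all of $H_{\mathcal C}\cap H_{\le d}^\perp$. So the projections onto $U^\perp$ and $H_{\le l}$ commute.

(iv) If $v,\xi$ are words of degrees at most $d$ and $l$, then $\langle vw,\xi\rangle=\langle w,v^*\xi\rangle=0$, because $v^*\xi\in H_{\le n-1}$. ∎

### 3.2. The domain of the fixed point equation

Let $\mathfrak n$ be the set of $T\in B(H)$ for which the row $(\rho(wb_j)T)_{w\in\mathcal W_n,\,j\ge0}$ is bounded for every $n$. It is a linear space and contains $q$. Since $\mathcal A$ commutes with $\rho(\mathcal A)$, we also have $\mathcal A\,\mathfrak n\,B(H)\subseteq\mathfrak n$.

By polarization, $\mathfrak m$ is spanned by the products $T(T')^*$ with $T,T'\in\mathfrak n$. In particular $\mathfrak m^*=\mathfrak m\subseteq\mathfrak n$. On $\mathfrak m$, the sums defining $\Phi$ and $\mathcal L^n$ converge in the weak operator topology and preserve the condition $\operatorname{Im}A\le0$. Also $\mathcal L(\mathfrak m)\subseteq\mathfrak m$. Put
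$$\mathcal D=\{A\in\mathfrak m:\ A=pAp,\ \operatorname{Im}A\le0\}.$$

### 3.3. A formula for compressions of resolvents

The following lemma says that $\Phi$ and $\mathcal L^n$ commute with taking Schur complements.

**Lemma 3.4.** *Let $(\Lambda,\mathcal W,E)$ be either $(\Phi,\{b_j\}_{j\ge0},V)$ or $(\mathcal L^n,\mathcal W_n,U_n)$. Let $F'\subseteq Q$ be a closed subspace, and let $N\in\mathfrak m$ be an operator on $V\oplus F'$ with $\operatorname{Im}N\le0$. For $z\in\mathbb C^+$ define $\Sigma$ by*
$$[(z-P_{V\oplus F'}-N)^{-1}]_V=(z-P_V-\Sigma)^{-1}.$$
*Then $\Sigma\in\mathcal D$. With $\tilde E=E\oplus\bigoplus_{w\in\mathcal W}F'w$,*
$$[(z-P_{\tilde E}-\Lambda(N))^{-1}]_E=(z-P_E-\Lambda(\Sigma))^{-1}.$$

*Proof.* Let $r$ be the projection onto $F'$. Put $M=P+N$ and $S=(z-M_{F'})^{-1}$. By (2.1), $\operatorname{Im}\Sigma\le0$ and
$$\Sigma=pNp+(pMr)\,S\,(rMp).$$
We have $r=qr\in\mathfrak n$, so $pNp=(1-r)N(1-r)\in\mathfrak m$. Since $PQ\subseteq U$,
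$$pMr=Pr-qPr+Nr-rNr\in\mathfrak n .$$
Likewise $(rMp)^*\in\mathfrak n$. Hence $\Sigma\in\mathcal D$.

In both cases the spaces $E$ and $Qw$, $w\in\mathcal W$, are mutually orthogonal, $\rho(w)$ is isometric on $Q$, and $Vw\subseteq E$. As $P$ commutes with $\rho(w)$,
$$P\rho(w)r=\rho(w)pPr+\rho(w)qPr .$$
The first summand has range in $E$. The second has range in $Qw$, and its projection to $\tilde E$ is $\rho(w)rPr$. With respect to $\tilde E=E\oplus\bigoplus_wF'w$ we therefore obtain
$$P_{\tilde E}+\Lambda(N)=\begin{pmatrix}P_E+\Lambda(pNp)&\Lambda(pMr)\\ \Lambda(rMp)&\Lambda(rMr)\end{pmatrix}.$$
Since $r\rho(w)^*\rho(w')r=\delta_{ww'}r$, the resolvent of the lower right block is $\Lambda(S)$, and
$$\Lambda(pMr)\Lambda(S)\Lambda(rMp)=\Lambda(pMr\,S\,rMp).$$
Now apply (2.1). ∎

## 4. Subordination for elements of finite degree

For $A\in\mathcal D$, the operator $\mathcal L(A)$ acts on $U_1=V\oplus F$ by Lemma 3.3(ii). By Lemma 3.4, the formula
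$$(z-P_V-\Psi_z(A))^{-1}=[(z-P_{U_1}-\mathcal L(A))^{-1}]_V\tag{4.1}$$
therefore defines a map $\Psi_z:\mathcal D\to\mathcal D$. Theorem 1.1 is the following statement for the standard cut. We write $T_j$ for the Chebyshev polynomials.

**Theorem 4.1.** *Let $P\in\mathcal A$ be self-adjoint of degree at most $m=2d+1$, and let $Q$ be a cut for $P$. There is a function $\Delta:\mathbb C^+\to\mathcal D$ with the following properties.*

*(i) It is a subordination function: (1.4) holds for all $z\in\mathbb C^+$.*

*(ii) It is analytic in norm, and $\|\Delta(z)\|\le\|P\|^2/\operatorname{Im}z$.*

*(iii) It satisfies $\Psi_z(\Delta(z))=\Delta(z)$.*

*(iv) For every $A\in\mathcal D$ we have $\Psi_z^n(A)\to\Delta(z)$ in norm. If $j\ge1$ and $n\ge d+jm$, then*
$$\big\|\big(z-P_V-\Phi(\Psi_z^nA)\big)^{-1}-[(z-P)^{-1}]_V\big\|\le\frac{2}{\operatorname{Im}z\;|T_j(z/\|P\|)|}.$$

*(v) For each $z$, $\Delta(z)$ is the only fixed point of $\Psi_z$ in $\mathcal D$.*

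The bound in (iv) decays geometrically in $j$ and does not depend on $A$. The proof takes three propositions.

**Proposition 4.2.** *The function $\Delta(z)=pPq(z-P_Q)^{-1}qPp$ takes values in $\mathcal D$ and satisfies (i)–(iii).*

*Proof.* Part (ii) is clear. Apply Lemma 3.4 with $F'=Q$ and $N=0$. Then $\Sigma=\Delta(z)\in\mathcal D$ and
$$[(z-P_U)^{-1}]_V=(z-P_V-\Delta(z))^{-1}.\tag{4.2}$$
For $\Lambda=\Phi$ we have $\tilde E=H$, and the lemma gives (i). For $\Lambda=\mathcal L$ we have $\tilde E=U$, and it gives
$$[(z-P_U)^{-1}]_{U_1}=(z-P_{U_1}-\mathcal L(\Delta(z)))^{-1}.$$
Compressing to $V$ and comparing with (4.1) and (4.2) proves (iii). ∎

**Proposition 4.3.** *Let $A\in\mathcal D$, $u\in V$, $l\ge d$ and $n\ge l+m$. Then*
$$\|(z-P_V-\Psi_z^nA)^{-1}u-p\xi\|\le\frac{\|u-(z-P_U)\xi\|}{\operatorname{Im}z}\qquad(\xi\in U\cap H_{\le l}),\tag{4.3}$$
$$\|(z-P_V-\Phi(\Psi_z^nA))^{-1}u-p\xi\|\le\frac{\|u-(z-P)\xi\|}{\operatorname{Im}z}\qquad(\xi\in H_{\le l}).\tag{4.4}$$

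*Proof.* Lemma 3.4 with $\Lambda=\mathcal L^n$, $F'=F$ and $N=\mathcal L(A)$ gives, for every $n\ge0$,
$$[(z-P_{U_{n+1}}-\mathcal L^{n+1}A)^{-1}]_{U_n}=(z-P_{U_n}-\mathcal L^n(\Psi_zA))^{-1}.$$
By induction on $n$, for all $A\in\mathcal D$ simultaneously,
$$(z-P_V-\Psi_z^nA)^{-1}=[(z-M_n)^{-1}]_V,\qquad M_n=P_{U_n}+\mathcal L^nA .$$
Next apply the lemma with $\Lambda=\Phi$, $F'=U_n\ominus V$ and $N=\mathcal L^nA$. This gives
$$(z-P_V-\Phi(\Psi_z^nA))^{-1}=[(z-\tilde M_n)^{-1}]_V,\qquad \tilde M_n=P_{\tilde U_n}+\Phi(\mathcal L^nA).$$
Here $\tilde U_n$ is the orthogonal complement of $\bigoplus_{w\in\mathcal W_n,\,j\ge0}Qwb_j$, so it contains $H_{\le n}$.

Let $\xi\in U\cap H_{\le l}$. By Lemma 3.3(iii), both $\xi$ and $P_U\xi$ lie in $U_n$. Since $l<n-d$, Lemma 3.3(iv) gives $(\mathcal L^nA)\xi=0$. Thus $M_n\xi=P_U\xi$, and
$$(z-M_n)^{-1}u-\xi=(z-M_n)^{-1}\big(u-(z-P_U)\xi\big).$$
This proves (4.3).

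The space $H_{\le l}$ is invariant under $\rho(\mathcal B)$, so $\Phi(\mathcal L^nA)$ vanishes on it as well. Hence $\tilde M_n\xi=P\xi$ for $\xi\in H_{\le l}$, and (4.4) follows in the same way. ∎

**Proposition 4.4.** *Parts (iv) and (v) hold.*

*Proof.* We use polynomial approximation of the resolvent, as in [DMS]. Put
$$\pi(t)=\frac{T_j(t/\|P\|)}{T_j(z/\|P\|)},\qquad \chi(t)=\frac{1-\pi(t)}{z-t}.$$
Then $\chi$ is a polynomial of degree $j-1$. For a unit vector $u\in V$, the vector $\xi=\chi(P)u$ lies in $H_{\le d+(j-1)m}$. Moreover $u-(z-P)\xi=\pi(P)u$ has norm at most $\varepsilon=|T_j(z/\|P\|)|^{-1}$.

By (4.4), $(z-P_V-\Phi(\Psi_z^nA))^{-1}u$ lies within $\varepsilon/\operatorname{Im}z$ of $p\xi$. So does $p(z-P)^{-1}u$. This is the stated bound.

The same argument with $P_U$, (4.3) and (4.2) shows that
$$(z-P_V-\Psi_z^nA)^{-1}\to(z-P_V-\Delta(z))^{-1}$$
in norm. Inversion is continuous, so $\Psi_z^nA\to\Delta(z)$. Taking for $A$ a fixed point gives (v). ∎

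**Remark 4.5** (Polynomials). Suppose that $P$ lies in the algebra generated by $\mathcal B$ and $\mathcal C$. Then it is a linear combination of reduced words with letters in finite-dimensional self-adjoint spaces of centered elements. Let $Q_0$ be spanned by the words in these letters which lie in $H_{\mathcal C}$ and have degree at most $d$.

The space $Q=H_{\mathcal C}\ominus Q_0$ is a cut. Indeed, (a) and (b) are clear. In the proof of Lemma 3.2, the word $\eta b_j\xi^*$ now either has degree at least $2d+2$ or contains a letter orthogonal to the chosen spaces.

For this cut, $V=(\mathbb C\oplus Q_0)\otimes L^2(\mathcal B)$. For $v\in\mathbb C\oplus Q_0$, write $Pv$ as a finite sum $\sum v_i\beta_i$ with $v_i\in\mathbb C\oplus H_{\mathcal C}$ and $\beta_i\in\mathcal B$. Then $qPvb=\sum\varphi(\beta_ib)\,qv_i$ for $b\in\mathcal B$. So $qPp$ has finite rank, and $\Delta(z)$ is a matrix on a fixed finite-dimensional space.

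## 5. The distribution of $g(X)+k\circ Y$

### 5.1. The equation in degree one

Let $\mathcal B=L^\infty(\mu)$, let $P=g(X)+k\circ Y$, and take the standard cut with $d=0$. Thus
$$V=L^2(\mu),\qquad Q=H_{\mathcal C},\qquad U_1=L^2(\mu)\otimes L^2(\mathcal C).$$
Call a trace class operator *tame* if it is a linear combination of positive trace class operators with bounded diagonal. If $k$ is bounded, then
$$|\operatorname{diag}(KSK)|\le\|S\|\,\|k\|_\infty^2\tag{5.1}$$
for every bounded $S$, so $KSK$ is tame.

**Proposition 5.1.** *Let $g$, $k$ and $Y\in\mathcal C$ be bounded, and let $A$ be tame with $\operatorname{Im}A\le0$. Then $A\in\mathcal D$, $\Phi(A)=\operatorname{diag}A$, and (4.1) coincides with (1.5). In particular $\Psi_z(A)$ is tame.*

*Proof.* By Parseval's identity, $\Phi(|\xi\rangle\langle\xi|)$ is multiplication by $|\xi|^2$. Hence $\Phi=\operatorname{diag}$ on tame operators, and
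$$\mathcal L(A)=(\operatorname{diag}A-A)\otimes1\quad\text{on }F=L^2(\mu)\otimes(L^2(\mathcal C)\ominus\mathbb C).$$
For a positive trace class operator with bounded diagonal, this expression is dominated by a multiple of $q\in\mathfrak m$. It follows that $A\in\mathcal D$.

Since $Y$ is centered, $\varphi(\beta Y\beta'\gamma)=\varphi(\beta)\varphi(\beta')\varphi(Y\gamma)$ for $\beta,\beta'\in\mathcal B$ and $\gamma\in\mathcal C$. This shows that
$$P_{U_1}=g\otimes1+K\otimes Y .$$
Formula (2.1) and the description of $\sigma$ in Section 2.3 now give (1.5). ∎

### 5.2. Square integrable data

We now make the assumptions of Theorem 1.2, with $\mathcal C$ generated by $Y$.

**Lemma 5.2.** *The map (1.5) is well defined on the trace class operators with $\operatorname{Im}A\le0$ and preserves this set. The operator $\Psi_z(A)$ depends continuously, in trace norm, on $A$ in trace norm and on $g,k,Y$ in $L^2$. The operators $(z-g-A)^{-1}$ and $(z-g-\operatorname{diag}A)^{-1}$ depend strongly continuously on $(g,A)$.*

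*Proof.* Let $\gamma$ be a function with $\operatorname{Im}\gamma\le0$. Let $D$ be a compact operator with $\operatorname{Im}\langle(\gamma+D)\xi,\xi\rangle\le0$ on the domain of $\gamma$. Put $G=(z-\gamma)^{-1}$. Then $1-GD$ is injective, hence invertible, and
$$(z-\gamma-D)^{-1}=(1-GD)^{-1}G$$
has norm at most $1/\operatorname{Im}z$. If $\gamma$ converges in measure and $D$ in norm, then $G$ converges strongly and $GD$ in norm. So the resolvent converges strongly. This proves the last assertion.

For $A'\ge0$ of trace class, the Cauchy–Schwarz inequality gives $\langle A'\xi,\xi\rangle\le\int|\xi|^2\operatorname{diag}A'\,d\mu$. So the preceding paragraph applies to $\gamma=g+\operatorname{diag}A$ and $D=tK-A$. The integrand in (1.5) therefore has nonpositive imaginary part and trace norm at most $\|k\|_2^2/\operatorname{Im}z$. It is jointly continuous in $(g,k,A,t)$ for the trace norm.

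Finally, if $Y$ converges in $L^2$, then the Cauchy transform and the mass of $\sigma$ converge, so $\sigma$ converges weakly. ∎

*Proof of Theorem 1.2.* Let $\mathcal A_0$ be the algebra generated by $\mathcal B$ and $\mathcal C$. It is preserved by $p$ and $q$.

We approximate $g$, $k$ and $A$ by averaging over finite partitions, and $Y$ by centered truncations. The approximants satisfy the hypotheses of Proposition 5.1, and the corresponding elements converge to $P$ in $L^2$. For fixed $n$ and $\xi\in\mathcal A_0$, Lemma 5.2 lets us pass to the limit in (4.3) and (4.4). These inequalities therefore hold for the given data, with $\Phi=\operatorname{diag}$.

The self-adjoint operator $P\in L^2(\mathcal A)$ has $\mathcal A$ as a core. By Kaplansky's density theorem, $\mathcal A_0$ is a core too. On $\mathcal A_0$ we have $qP(1-q)=\Gamma$, where
$$\Gamma\xi=(Kp\xi)(X)\,Y$$
is a Hilbert–Schmidt operator. Thus $P-\Gamma-\Gamma^*$ is essentially self-adjoint on $\mathcal A_0$ and commutes with $q$. It follows that $P_Q$ is essentially self-adjoint on $q\mathcal A_0$. Hence $P_U=(g\oplus P_Q)+\Gamma+\Gamma^*$ is essentially self-adjoint on $U\cap\mathcal A_0$.

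Put $\Delta(z)=\Gamma^*(z-P_Q)^{-1}\Gamma$. This function is analytic in trace norm and satisfies (4.2).

The vectors $(z-P_U)\xi$ with $\xi\in U\cap\mathcal A_0$ are dense in $U$. So (4.3) implies
$$(z-g-\Psi_z^nA)^{-1}\to(z-g-\Delta(z))^{-1}\quad\text{strongly}.$$
For $n\ge1$ the iterates lie in the set $\{KSK:\|S\|\le\sigma(\mathbb R)/\operatorname{Im}z\}$. This set is relatively compact in trace norm because $K$ is Hilbert–Schmidt. By Lemma 5.2, every limit point of the iterates equals $\Delta(z)$. Hence $\Psi_z^nA\to\Delta(z)$ for every $A$, and by continuity $\Delta(z)$ is the unique fixed point.

Finally, (4.4) and the density of $(z-P)\mathcal A_0$ in $H$ give (1.6). ∎

To compute the law of $P$, one thus iterates (1.5) and evaluates
$$G_P(z)=\int\frac{d\mu(x)}{z-g(x)-(\operatorname{diag}\Delta(z))(x)} .$$

### 5.3. Example: kernels of rank one

Let $k(s,t)=f(s)\overline{f(t)}$ with $f\ne0$. Then $\Delta=\delta K$ for a scalar $\delta$, and $\operatorname{diag}\Delta=\delta|f|^2$. Put
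$$a=\int\frac{|f|^2}{z-g-\delta|f|^2}\,d\mu .$$
The resolvent formula for rank one perturbations turns the fixed point equation into $\delta=\int(\delta+1/a-t)^{-1}d\sigma(t)$, that is,
$$G_Y(\delta+1/a)=a .$$
This equation is unchanged if we add a real constant $c$ to both $Y$ and $\delta$ and subtract $c|f|^2$ from $g$. So for bounded $f$ it also covers $Y$ which is not centered.

For $g(x)=x$ we have $\tilde\eta_{f(X)(z-X)^{-1}f^*(X)}(\delta)=(\delta+1/a)^{-1}$, and the equation is exactly (1.2). We recover (1.1), and $\delta(z)$ is now determined by the equation and the sign of its imaginary part at each single point $z$.

## 6. Scalar subordination functions

In this section $Y$, $k$ and $g$ are bounded, and $Y$ is centered.

### 6.1. Cycle sums

Let $\Omega_n(s_1,\dots,s_n)$ be the symmetrization of $k(s_1,s_2)k(s_2,s_3)\cdots k(s_n,s_1)$. Define
$$\mathcal R(b)=\sum_{n\ge2}\kappa_n(Y)\operatorname{diag}\big(K(bK)^{n-1}\big),$$
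and note that
$$\operatorname{diag}\big(K(bK)^{n-1}\big)(s)=\int\Omega_n(s,s_2,\dots,s_n)\prod_{i=2}^nb(s_i)\,d\mu(s_i).\tag{6.1}$$
The map $\mathcal R$ is analytic on a ball around $0$ in $L^\infty(\mu)$.

**Lemma 6.1.** *If $\operatorname{Im}z$ is large, independently of $g$, then $G=\mathbb E[(z-g(X)-k\circ Y)^{-1}\mid X]$ is the only solution of*
$$G^{-1}=z-g-\mathcal R(G)$$
*with $\|G\|_\infty\le1/\operatorname{Im}z$.*

*Proof.* Put $W=z-g-\operatorname{diag}\Delta+\Delta$ and $S=W^{-1}K$. Then $\|S\|\le\|K\|/\operatorname{Im}z$. By (2.2), the fixed point equation reads $\Delta=K\tilde\eta_Y(S)$. Hence
$$G^{-1}=W-\Delta=W(1-S\tilde\eta_Y(S)),\qquad GK=(1-S\tilde\eta_Y(S))^{-1}S .$$
Applying (2.2) again gives $\Delta=KR_Y(GK)$. By (5.1) we may take diagonals term by term, and $\operatorname{diag}\Delta=\mathcal R(G)$.

Two solutions satisfy $G_1-G_2=G_1G_2(\mathcal R(G_1)-\mathcal R(G_2))$. This forces $G_1=G_2$ when $\operatorname{Im}z$ is large. ∎

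### 6.2. Proof of Theorem 1.3(i)

For the kernel (1.7), the phase of a cycle product depends only on the relative order of the numbers $v(s_i)$. These are almost surely distinct on $\{f\ne0\}$. Since $\Omega_n$ is symmetric,
$$\Omega_n=\alpha_n\prod_i|f(s_i)|^2\quad\text{almost everywhere},$$
where $\alpha_n$ depends only on $n$ and $\theta$.

To compute $\alpha_n$, take Lebesgue measure on $[0,1]$ and the kernel $k_\theta(s,t)=e^{\mathrm i\theta\operatorname{sgn}(s-t)}$. Direct integration shows that the orthonormal basis $e^{2\mathrm i(\theta+\pi j)s}$, $j\in\mathbb Z$, consists of eigenfunctions of $K_\theta$, with eigenvalues
$$\lambda_j=\frac{\sin\theta}{\theta+\pi j}.$$
So $\alpha_n=\operatorname{Tr}K_\theta^n=\sum_j\lambda_j^n$.

In this model $\mathcal R$ takes scalar values. Lemma 6.1 with $g=0$ shows that the bounded centered variable $k_\theta\circ Y$ has free cumulants $\alpha_n\kappa_n(Y)$ for $n\ge2$. Let $Y'$ have the same law and be free from $X$.

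By (6.1), the kernel (1.7) with the variable $Y$ has the same map $\mathcal R$ as the kernel $f(s)\overline{f(t)}$ with the variable $Y'$. By Lemma 6.1, the two conditional expectations agree for large $\operatorname{Im}z$. By analyticity they agree on $\mathbb C^+$. Section 5.3 completes the proof. ∎

### 6.3. Proof of Theorem 1.3(ii)

Suppose that $k\ne0$ has scalar subordination with the function $h$.

*Step 1: the cycle sums factor.* Fix $z=\mathrm iy$ with $y$ large. The map
$$g\mapsto G(g)=\mathbb E[(z-g(X)-k\circ Y)^{-1}\mid X]$$
is analytic on the complex unit ball of $L^\infty(\mu)$. Its derivative at $0$, multiplied by $z^2$, is close to the identity in norm. So its image contains an open set.

Let $\psi$ be a bounded functional on $L^\infty(\mu)$ with $\psi(h)=0$. By hypothesis and Lemma 6.1, $\psi(\mathcal R(G(g)))=0$ for real $g$, and therefore for all $g$ in the ball. Hence $\psi\circ\mathcal R$ vanishes identically.

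Separating homogeneous parts, we find that (6.1) lies in $\mathbb Ch$ for all $b$ and for $n=2,3,4$. By polarization, the symmetric form $\int\Omega_n\,\beta_1\otimes\dots\otimes\beta_n\,d\mu^n$ vanishes whenever $\int\beta_1h\,d\mu=0$. Thus $\Omega_n$ is almost everywhere a constant multiple of $h^{\otimes n}$ for these $n$.

*Step 2: normalization.* After rescaling $h$, the case $n=2$ gives $|k(s,t)|^2=h(s)h(t)$. From now on all points lie in $\{h>0\}$. Write $k(s,t)=\sqrt{h(s)h(t)}\,u(s,t)$ with $|u|=1$. The symmetrized cycle products of $u$ of orders $3$ and $4$ are almost everywhere constant. Denote the first constant by $\cos\theta$, where $0\le\theta\le\pi$.

By Fubini's theorem there is a point $s_0$ such that these identities hold almost everywhere with one variable fixed at $s_0$. Put
$$f(s)=\sqrt{h(s)}\,u(s,s_0),\qquad u'(s,t)=u(s_0,s)u(s,t)u(t,s_0),$$
and extend $f$ by zero. Then $k(s,t)=f(s)\overline{f(t)}u'(s,t)$. The kernel $u'$ has the same cycle products as $u$, and $\operatorname{Re}u'=\cos\theta$.

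If $\theta\in\{0,\pi\}$, we are done. Otherwise $u'=e^{\mathrm i\theta\epsilon}$, where $\epsilon(s,t)=-\epsilon(t,s)\in\{\pm1\}$ almost everywhere.

*Step 3: transitivity.* Call a triple $(s,t,t')$ *cyclic* if $\epsilon(s,t)=\epsilon(t,t')=\epsilon(t',s)$. Suppose that the cyclic triples have positive measure. Their cycle products are $e^{\pm3\mathrm i\theta}$, so $\cos3\theta=\cos\theta$, and hence $\theta=\pi/2$.

Put $x_1=u'(s,t)$, $x_2=u'(t,t')$ and $x_3=u'(t',s)$. The identity of order $4$ at $(s_0,s,t,t')$ says that
$$\operatorname{Re}(x_1x_2+x_2x_3+x_3x_1)$$
is almost everywhere constant. This quantity equals $-3$ on cyclic triples and $1$ on the others. So almost every triple is cyclic. This is impossible, since among any four points some triple is not cyclic. Therefore almost no triple is cyclic.

*Step 4: the order.* Let $D_s=\{t:\epsilon(s,t)=1\}$ and $v(s)=\mu(D_s)$. By Step 3, for almost every pair with $\epsilon(s,t)=1$ we have $D_t\subseteq D_s$ up to a null set. In particular $v(s)\ge v(t)$.

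Suppose that $v$ is constant on a set $I$ of positive measure. Then $D_s=D_t$ up to a null set for almost all $(s,t)\in I^2$. So on $I^2$ the function $\epsilon$ depends only on its second variable, which contradicts antisymmetry. Thus all level sets of $v$ are null, and $\epsilon(s,t)=\operatorname{sgn}(v(s)-v(t))$ almost everywhere. This is (1.7). ∎

### 6.4. Example: subordination without freeness

Let $X$ be uniform on $[0,1]$, and put $Y_\theta=k_\theta\circ Y$. By Theorem 1.3(i), formula (1.1) holds with $Y_\theta$ in place of $Y$ for every bounded $f$.

Suppose that $\kappa_3(Y)\neq0$, and let $e_1,e_2,e_3$ be the spectral projections of $X$ for three consecutive intervals. The kernel is constant on products of two different intervals, so
$$\varphi(e_1Y_\theta e_2Y_\theta e_3Y_\theta)=e^{-\mathrm i\theta}\kappa_3(Y)\,\varphi(e_1)\varphi(e_2)\varphi(e_3).$$
If the centered variable $Y_\theta$ were free from $X$, this number would be real. So $X$ and $Y_\theta$ are not free. Moreover $\sum_j|\lambda_j|=\infty$, so by Proposition 2.2 the resolvent of $X+Y_\theta$ has no linearization.

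For an explicit case, let $Y$ be a centered free Poisson variable of rate $1$, and let $\theta=\pi/2$. Then
$$R_{Y'}(s)=\sum_j\frac{\lambda_j^2s}{1-\lambda_js}=\tan s,$$
so $Y'$ has the free tangent law of Ejsmont and Lehner [EL]. By Lemma 6.1 and analytic continuation, the subordination function of $X+f(X)Y_{\pi/2}f^*(X)$ satisfies
$$\delta(z)=\tan\int_0^1\frac{|f(x)|^2\,dx}{z-x-\delta(z)|f(x)|^2},\qquad z\in\mathbb C^+ .$$

### 6.5. Example: the semicircle law

If $Y$ is standard semicircular, Lemma 6.1 and analytic continuation give
$$\frac1{G(s)}=z-g(s)-\int|k(s,t)|^2G(t)\,d\mu(t),$$
which is the equation of [Sh]. Every Hermitian kernel of modulus one then has scalar subordination. So some assumption on the cumulants is necessary in Theorem 1.3(ii).
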